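\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\AF}{\textsc{Assign-F}}
\newcommand{\AD}{\textsc{Assign-D}}
\newcommand{\AU}{\textsc{Assign-U}}
\newcommand{\block}[1]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}#1\end{minipage}}\end{center}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf Online scheduling between related and unrelated machines: a classification of closed models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online makespan minimization has a constant competitive ratio on related machines and ratio $\Theta(\log m)$ on $m$ unrelated machines. We ask which ratios occur in between. A \emph{model} is an arbitrary table of speeds of job types on machine types, used with arbitrary job sizes and machine clock rates. It is \emph{closed} if two jobs can always be offered as alternative implementations of one job.

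We determine the optimal competitive ratio of every closed model, deterministic and randomized, up to a factor that depends only on the model. The ratio is governed by the least number $D$ such that every set of machines has $D$ members among which each job finds an approximate favorite. It is
\[
\Theta\!\left(\frac{\log\log m}{\log^{(D+1)}m}\right)\ \text{ if $D$ is finite},\qquad \Theta(\log m)\ \text{ otherwise},
\]
where $\log^{(k)}$ is the $k$-fold logarithm. Every value of $D$ occurs. If each job has $f$ favorite machines, the same formulas hold with $m/f$ in place of $m$. In particular, a closed model has a constant ratio only if it is the related machines model up to a bounded factor.
\end{abstract}

\section{Introduction}

In online scheduling, jobs are revealed one at a time, and each must be placed at once and for good on one of $m$ machines. The objective is the \emph{makespan}, the largest total processing time on a machine. An algorithm is $\rho$-\emph{competitive} if its makespan is always within a factor $\rho$ of the optimum.

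Two cases have been understood since the work of \citet{AAFPW} and \citet{ANR}. On \emph{related} machines, where all jobs agree on the relative speeds of the machines, the optimal ratio is constant. On \emph{unrelated} machines, where processing times are arbitrary, it is $\Theta(\log m)$. Many systems fit neither description.

\begin{example}[Uniform types \citep{JM}]\label{ex:types}
A cluster has $d$ kinds of processors, such as CPUs and GPUs. The running times of a job on different kinds are unrelated. Processors of one kind differ only in their clock rates.
\end{example}

\begin{example}[Additive resources]\label{ex:linear}
A machine owns a vector $y\in[0,\infty)^d$ of resources, and a job has a vector $x\in[0,\infty)^d$ saying how well it exploits each of them. The job runs at speed $\langle x,y\rangle$.
\end{example}

\begin{example}[A few bad sites]\label{ex:sites}
Related machines are spread over any number of sites. Each job runs at the nominal speed everywhere, except at up to $k$ sites, where it may be arbitrarily slower.
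\end{example}

\citet{CPX} proposed to study such intermediate problems through the \emph{favorite machines} of a job, those on which it runs fastest. They proved that the optimal ratio is $\Theta(\log\frac mf)$ when every job has $f$ favorites, and suggested that favorites capture part of what makes a model easy or hard. Their number alone cannot do so, since $f$ may be $1$ on related machines, on unrelated machines, and in all three examples. We show that the favorites nevertheless determine the ratio. What matters is how many machines it takes to offer an approximate favorite to every job.

\subsection{Our results and their connection with prior work}

A \emph{model} is any table, finite or infinite, of speeds of job types on machine types. A job has a type and an arbitrary size, and a machine has a type and an arbitrary clock rate. The model is \emph{closed} if any two jobs can be merged into one job of which each machine runs the faster version. The \emph{favorite dimension} of the model is the least $D$ such that every finite set of machines has $D$ members among which each job finds a favorite up to a constant factor. Precise definitions are in Section~\ref{sec:model}. Related machines, unrelated machines and the three examples are all closed, and every model can be made closed without changing its dimension.

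Throughout, $\log x=\max\{1,\ln x\}$, and $\log^{(k)}$ is its $k$-fold iterate, with $\log^{(0)}x=x$. Let $\rho(m,f)$ be the optimal competitive ratio on the worst set of at most $m$ machines, when every job has at least $f$ favorites. The choice $f=1$ imposes no restriction.

\begin{theorem}\label{thm:main}
For every closed model of favorite dimension $D$ and all $1\le f\le m$,
\[
\rho(m,f)=
\begin{cases}
\Theta\!\left(\dfrac{\log\log (m/f)}{\log^{(D+1)}(m/f)}\right), & \text{if } D<\infty,\\[3mm]
\Theta\big(\log (m/f)\big), & \text{if } D=\infty,
\end{cases}
\]
with constants that depend only on the model. The upper bounds are deterministic and also hold for models that are not closed. The lower bounds hold for randomized algorithms against an oblivious adversary.
\end{theorem}

The ratios of closed models thus form a discrete infinite hierarchy below $\log\log m$, followed by a gap that reaches up to $\log m$. The two classical results are the cases $D=1$ and $D=\infty$, and the bound of \citet{CPX} belongs to the latter. Table~\ref{tab} lists some consequences. The theorem also identifies the closed models with a constant ratio.

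\begin{corollary}\label{cor:const}
A closed model satisfies $\rho(m,1)=O(1)$ if and only if its table is within a bounded factor of a product $g(x)g'(y)$, where $x$ is the job type and $y$ is the machine type.
\end{corollary}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcl}
\hline
Model & Dimension & Optimal ratio for $f=1$\\
\hline
related machines & $1$ & $\Theta(1)$ \quad (known)\\
CPUs and GPUs with arbitrary clock rates & $2$ & $\Theta(\log\log m/\log\log\log m)$\\
$d$ uniform types, or $d$ additive resources & $d$ & $\Theta(\log\log m/\log^{(d+1)}m)$\\
$k$ bad sites per job & $k+1$ & $\Theta(\log\log m/\log^{(k+2)}m)$\\
unrelated machines & $\infty$ & $\Theta(\log m)$ \quad (known)\\
\hline
\end{tabular}
\caption{Instances of Theorem~\ref{thm:main}, for fixed $d$ and $k$ (see Appendix~\ref{app:ex}).}
\label{tab}
\end{table}

If the clock rates are prescribed instead of arbitrary, the gap persists. The ratio of a closed model is then either $O(\log\log\frac mf)$ or $\Theta(\log\frac mf)$ (Section~\ref{sec:ext}).

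\paragraph{Where the iterated logarithm comes from.}
Both bounds pass through one auxiliary problem. Its machines are the $N$ nodes of a forest of height $D$, and a job may use the nodes of one path from a root, with unrelated processing times. We show that the optimal ratio of this problem is $\Theta(\log N/\log^{(D)}N)$, because each level can exponentiate the advantage that the adversary has gained on the level below.

The main step is to reduce an arbitrary model of dimension $D$ to such a forest with $O(\log\frac mf)$ nodes. The height must not exceed $D$, since one more level would change the answer. The table need not have any linear structure, so the reduction uses a subtraction-free analogue of Gaussian elimination.

\subsection{Related work}

\noindent\emph{Identical and related machines.}
List scheduling is $(2-\frac1m)$-competitive on identical machines \citep{Graham}. The first constant ratio for related machines is due to \citet{AAFPW}. It was improved by \citet{BCK} and by \citet{CX}.

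\smallskip\noindent\emph{Unrelated machines.}
The algorithm \AU{} of \citet{AAFPW} uses exponential prices and is $O(\log m)$-competitive, which matches the halving adversary of \citet{ANR}. \citet{CPX} extend both bounds to $f$ favorites, and they also introduce approximate favorites. Our forest algorithm uses the same prices with a growing base, for which the usual analysis fails. Our lower bound for $D=\infty$ is the halving adversary.

\smallskip\noindent\emph{Intermediate models.}
Constant ratios are known for two groups of identical machines \citep{Imreh,CYZ}. By Theorem~\ref{thm:main}, they do not extend to arbitrary clock rates. \citet{BFN} obtain a constant ratio when each job may use a root path of a tree and has the \emph{same} processing time along it. Offline, \citet{JM} give an approximation scheme for Example~\ref{ex:types}, and \citet{BKTW} study processing time matrices of low rank. We know of no published online bound better than $O(\log m)$ for any of the three examples in dimension two or more.

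\smallskip\noindent\emph{Techniques from elsewhere.}
Related machines are commonly grouped into geometrically growing classes \citep{IKPS,CIS}. In their lower bound for symmetric norms, \citet{CIS} imitate eligibility constraints by machines that are either too few or too slow. We use the same device in Section~\ref{sec:embed}. The weights of Lemma~\ref{lem:weights} are the sensitivities of \citet{LS}. By Lemma~\ref{lem:sep}, the favorite dimension is a large-margin version of the tropical rank of \citet{DSS}.

\section{Model and preliminaries}\label{sec:model}

\paragraph{Models.}
A model is a function $\varphi:\mathcal X\times\mathcal Y\to[0,\infty)$ that is not identically zero. A job $j$ has a type $x_j\in\mathcal X$ and a size $q_j>0$. A machine $i$ has a type $y_i\in\mathcal Y$ and a clock rate $\nu_i>0$. The \emph{speed} and the \emph{processing time} of $j$ on $i$ are
\[
s_j(i)=\nu_i\,\varphi(x_j,y_i)/q_j\qquad\text{and}\qquad p_{ji}=1/s_j(i)\in(0,\infty].
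\]
For a finite set $G$ of machines, let $s_j(G)=\sum_{i\in G}s_j(i)$.

A \emph{platform} is a finite set of machines, in which copies are allowed. The \emph{favorites} of a job are its fastest machines in the platform, and every released job has a finite processing time on them. The algorithm knows the model and the platform, and its running time is unrestricted. We define $\rho(m,f)$ as the supremum, over platforms with at most $m$ machines, of the best competitive ratio on sequences of jobs that have at least $f$ favorites each.

\paragraph{Closed models.}
A model is \emph{closed} if for any jobs $j,j'$ there is a job $j''$ with
\[
\max\{s_j(i),s_{j'}(i)\}\le s_{j''}(i)\le s_j(i)+s_{j'}(i)\qquad\text{for all machines }i.
\]
By induction, any finite set of jobs then has a \emph{combination}, a job whose speed lies between the maximum and the sum of their speeds.

\paragraph{Favorite dimension.}
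A subset $B$ of a platform $M$ is a \emph{$c$-cover} if
\[
\max_{i\in M}s_j(i)\le c\cdot\max_{i\in B}s_j(i)\qquad\text{for every job }j,
\]
where an empty maximum is $0$. The \emph{favorite dimension}, or simply the dimension, is the least $D$ such that, for some $c\ge1$, every platform has a $c$-cover of size at most $D$. It is $\infty$ if there is no such $D$, and it is always at least $1$. Adding all finite maxima of jobs as new jobs makes a model closed and preserves its $c$-covers, hence its dimension.

For $\tau>1$, a \emph{$\tau$-separated system} of size $k$ consists of jobs $j_1,\dots,j_k$ and machines $i_1,\dots,i_k$ with $s_{j_a}(i_a)=1$ and $s_{j_a}(i_b)\le1/\tau$ for all $a\ne b$.

\begin{lemma}\label{lem:sep}
The dimension is at least $k$ if and only if there is a $\tau$-separated system of size $k$ for every $\tau>1$.
\end{lemma}
\begin{proof}
If $\tau>c$, the machines of a $\tau$-separated system have no $c$-cover of size less than $k$.

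Conversely, suppose that the dimension is at least $k$, and take a platform without a $\tau^k$-cover of size less than $k$. For $a=1,\dots,k$, choose a job $j_a$ for which $\{i_1,\dots,i_{a-1}\}$ violates the cover inequality. Let $i_a$ be a favorite of $j_a$, and rescale the job so that $s_{j_a}(i_a)=1$. Then $s_{j_a}(i_b)\le\tau^{-k}$ for $b<a$, and $s_{j_a}(i_b)\le1$ for $b>a$. Now divide the clock rate of each $i_b$ by $\tau^b$ and the size of each $j_a$ by $\tau^a$. This multiplies $s_{j_a}(i_b)$ by $\tau^{a-b}$ and gives a $\tau$-separated system.
\end{proof}

\section{The upper bound}

For $D=\infty$ we use the result of \citet{CPX}: on $m$ unrelated machines with at least $f$ favorites per job, \AU{} with doubling is $O(\log\frac mf)$-competitive. This section treats finite $D$.

\begin{theorem}\label{thm:ub}
Every model of dimension $D<\infty$, closed or not, has a deterministic algorithm with competitive ratio $O\big(\log\log\frac mf\,/\log^{(D+1)}\frac mf\big)$.
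\end{theorem}

Fix such a model, and fix $c$ so that every platform has a $c$-cover of size at most $D$. The constants $K$, $H$ and $\Gamma$ below depend only on the model.

\subsection{Two consequences of finite dimension}

Given jobs $j_1,\dots,j_{D+1}$, we abbreviate $s_{j_a}$ to $s_a$.

\begin{lemma}\label{lem:cycle}
There is a constant $K\ge1$ with the following property. Let $j_1,\dots,j_{D+1}$ be jobs and let $G_1,\dots,G_{D+1}$ be finite sets of machines, not necessarily disjoint, with $s_a(G_a)>0$ for all $a$. Give each arc $(a,b)$ with $a\ne b$ the weight $w_{ab}=s_a(G_b)/s_a(G_a)$. Then on some simple directed cycle the product of the weights is at least $1/K$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sep}, for some $\tau>1$ there is no $\tau$-separated system of size $D+1$. Put $\epsilon=1/(D\tau)$ and $K=\epsilon^{-(D+1)}$, and suppose that all simple cycles have product less than $1/K$. Under the weights $w_{ab}/\epsilon$ they have product less than $1$. Hence the largest product $z_a$ of these weights along a walk starting at $a$, possibly empty, is finite. It satisfies $z_a\ge1$ and $z_a\ge w_{ab}z_b/\epsilon$.

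Rescale the jobs so that $s_a(G_a)=1/z_a$. For $a\ne b$ we get $s_a(G_b)=w_{ab}/z_a\le\epsilon\,s_b(G_b)$, so $\sum_{a\ne b}s_a(G_b)\le s_b(G_b)/\tau$. By averaging, some $i_b\in G_b$ has $s_b(i_b)>0$ and $\sum_{a\ne b}s_a(i_b)\le s_b(i_b)/\tau$. Copies of these machines, with clock rates adjusted so that $s_b(i_b)=1$, give a $\tau$-separated system of size $D+1$. This is a contradiction.
\end{proof}

The next lemma will let us treat a set of machines as a single machine.

\begin{lemma}\label{lem:weights}
Let $H=D(D+1)K$. For every partition of a finite set $G$ of machines into $U_1,\dots,U_n$, there are weights $\sigma_t\ge0$ with $\sum_t\sigma_t\le H$ such that $s_j(U_t)\le\sigma_t\,s_j(G)$ for all $t$ and all jobs $j$.
\end{lemma}
\begin{proof}
Let $\sigma_t$ be the supremum of $s_j(U_t)$ over the jobs with $s_j(G)=1$, or $0$ if there are none. Choose any such job $j(t)$ for each $t$, and put $x_t=s_{j(t)}(U_t)$. It suffices to show that $S=\sum_tx_t\le H$, and we may assume $S>0$.

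Draw $t_1,\dots,t_{D+1}$ independently, each equal to $t$ with probability $x_t/S$. For $a\ne b$, the ratio $\xi_{ab}=s_{j(t_a)}(U_{t_b})/x_{t_b}$ has expectation at most $1/S$. So in some outcome every $\xi_{ab}$ is at most $D(D+1)/S$. Apply Lemma~\ref{lem:cycle} to the jobs $j(t_a)$ and the sets $U_{t_a}$. Along a cycle, the product of the $w_{ab}$ equals the product of the $\xi_{ab}$. Hence some $\xi_{ab}$ is at least $1/K$, and $S\le H$.
\end{proof}

\subsection{From a sequence of pools to a forest}

Let $P_1,\dots,P_L$ be disjoint nonempty sets of machines, called \emph{pools}. We identify an interval of indices with the union of its pools. In our application, each job will be allowed to use a prefix $[1,r]$ of the pools. The key lemma replaces each prefix by at most $D$ groups of machines.

A \emph{root path} in a rooted forest starts at a root and descends, not necessarily to a leaf. The \emph{height} is the largest number of nodes on a root path.

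\begin{lemma}\label{lem:forest}
There is a constant $\Gamma$ such that, for all pools $P_1,\dots,P_L$, there are a forest of height at most $D$, a nonempty interval $G_v\subseteq[1,L]$ for each node $v$, a root path $\Pi(r)$ for each $r\in[1,L]$, and numbers $\gamma_{kv}\ge0$, satisfying the following.
\begin{enumerate}
\item[(a)] Nodes of equal depth have disjoint intervals, and $G_v\subseteq[1,r]$ for $v\in\Pi(r)$.
\item[(b)] $\sum_k\gamma_{kv}\le\Gamma$ for each node $v$.
\item[(c)] $s_j(P_k)\le\sum_{v\in\Pi(r)}\gamma_{kv}\,s_j(G_v)$ for all $k\le r$ and all jobs $j$.
\end{enumerate}
\end{lemma}

We build the forest from the top, keeping track of how much of each speed is already accounted for by the ancestors. Consider a sequence $(j_1,G_1),\dots,(j_h,G_h)$ of jobs and sets of machines with $s_{j_a}(G_a)>0$. For a job $j$ and a finite set $X$ of machines, define $e^0_j(X)=0$ and
\begin{equation}\label{eq:elim}
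e^a_j(X)=e^{a-1}_j(X)+\big(s_j(G_a)+e^{a-1}_j(G_a)\big)\cdot\frac{s_{j_a}(X)+e^{a-1}_{j_a}(X)}{s_{j_a}(G_a)}\,.
\end{equation}
This is the Floyd--Warshall recursion for sums over paths. Each $e^a_j$ is nonnegative and additive over disjoint sets. We call the sequence a \emph{pivot sequence} if
\[
s_{j_a}(G_a)>K\,e^{a-1}_{j_a}(G_a)\qquad\text{for }a=1,\dots,h.
\]

\begin{claim}\label{cl:pivot}
No pivot sequence has length $D+1$.
\end{claim}
\begin{proof}
For distinct $a_1,\dots,a_l\le h$ with $l\ge1$, we have
\begin{equation}\label{eq:chain}
s_j(G_{a_1})\cdot\frac{s_{a_1}(G_{a_2})}{s_{a_1}(G_{a_1})}\cdots\frac{s_{a_l}(X)}{s_{a_l}(G_{a_l})}\le e^h_j(X).
\end{equation}
We verify this by induction on $h$. If $h$ is not among the indices, use $e^{h-1}\le e^h$. Otherwise the left side is $1/s_h(G_h)$ times two factors, one leading from $j$ to $G_h$ and one from $j_h$ to $X$. Each factor is a single speed or a product of the form \eqref{eq:chain} with indices less than $h$. So the left side is at most the last term of \eqref{eq:elim}.

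Now take a pivot sequence of length $D+1$ and a simple cycle as in Lemma~\ref{lem:cycle}, with largest vertex $a$. By \eqref{eq:chain}, its product is at most $e^{a-1}_{j_a}(G_a)/s_a(G_a)<1/K$. This contradicts that lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
Put $\Gamma_D=K$ and $\Gamma_h=6KH+3\Gamma_{h+1}$. We prove the following statement for $h=D,D-1,\dots,0$.

\begin{quote}
Take a pivot sequence of length $h$, write $e=e^h$, and let $I$ be a nonempty interval. Then there is a forest of height at most $D-h$, with nonempty intervals $G_v\subseteq I$ and possibly empty root paths $\Pi(r)$ for $r\in I$, that satisfies (a). Moreover, there are $\gamma_{kv},\delta_{kl}\ge0$ for $k,l\in I$, with $\sum_k\gamma_{kv}\le\Gamma_h$ and $\sum_k\delta_{kl}\le\Gamma_h$, such that for all $k\le r$ in $I$ and all jobs $j$,
\begin{equation}\label{eq:ind}
s_j(P_k)\le\sum_{v\in\Pi(r)}\gamma_{kv}\,s_j(G_v)+\sum_{l\in I}\delta_{kl}\,e_j(P_l).
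\end{equation}
\end{quote}
The case $h=0$, $I=[1,L]$ is the lemma, with $\Gamma=\Gamma_0$.

For $h=D$, Claim~\ref{cl:pivot} gives $s_j(P_k)\le Ke_j(P_k)$ for all $j$ and $k$. The empty forest with $\delta_{kk}=K$, and $\delta_{kl}=0$ otherwise, proves the statement. Now let $h<D$.

\smallskip\noindent\textbf{Cutting the interval.}
Let $E_1$ consist of the first index of $I$. Given $E_t$, let $I_t$ be the longest subinterval of $I$ that starts just after $E_t$ and for which some job $w_t$ satisfies
\begin{equation}\label{eq:witness}
s_{w_t}(E_t)>\tfrac12s_{w_t}(I_t)+K\,e_{w_t}(E_t\cup I_t).
\end{equation}
If no nonempty interval qualifies, let $I_t=\emptyset$. If $E_t\cup I_t$ reaches the end of $I$, stop. Otherwise let $E_{t+1}$ consist of $I_t$ and the first index after $E_t\cup I_t$. By maximality,
\begin{equation}\label{eq:decay}
s_j(E_t)\le\tfrac12s_j(E_{t+1})+K\,e_j(E_t\cup E_{t+1})\qquad\text{for every job }j.
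\end{equation}
The intervals $E_t$ are pairwise disjoint, and so are the intervals $I_t$.

\smallskip\noindent\textbf{The forest.}
Create a root $v_t$ with $G_{v_t}=E_t$ for each $t$. If $I_t\ne\emptyset$, then by \eqref{eq:witness} the pair $(w_t,E_t)$ extends the pivot sequence. Apply the inductive hypothesis to the extended sequence and to $I_t$, and hang the resulting forest below $v_t$. Denote its coefficients by $\gamma^t$ and $\delta^t$.

For each $r\in I$ there is a unique $t$ such that $r$ is the last index of $E_t$ or $r\in I_t$. In the first case let $\Pi(r)$ consist of $v_t$ alone. In the second case let it be $v_t$ followed by the path of $r$ in the forest of $I_t$. Property (a) holds. Fix $r$ and its $t$. An index $k\le r$ of $I$ falls under one of two cases.

\smallskip\noindent\textbf{Case 1 ($k\in E_u$ with $u\le t$).}
Let $\sigma_k$ be the weight that Lemma~\ref{lem:weights} gives to $P_k$ among the pools of $E_u$. Iterating \eqref{eq:decay},
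\[
s_j(P_k)\le\sigma_k\,s_j(E_u)\le\sigma_k2^{u-t}s_j(E_t)+3K\sigma_k\sum_{x\ge u}2^{u-x}e_j(E_x).
\]
Accordingly, for all $u\le x$, $k\in E_u$ and $l\in E_x$, put $\gamma'_{kv_x}=\sigma_k2^{u-x}$ and $\delta'_{kl}=3K\sigma_k2^{u-x}$. Their sums over $k$ are at most $2H$ and $6KH$, respectively.

\smallskip\noindent\textbf{Case 2 ($k\in I_t$).}
Here $r\in I_t$ as well. By \eqref{eq:elim}, the extended pivot sequence has
\[
e^{h+1}_j(P_l)=e_j(P_l)+\beta_l\big(s_j(E_t)+e_j(E_t)\big),\qquad\text{where }\ \beta_l=\frac{s_{w_t}(P_l)+e_{w_t}(P_l)}{s_{w_t}(E_t)}.
\]
By \eqref{eq:witness}, $\sum_{l\in I_t}\beta_l\le2$. Hence the numbers $\eta_k=\sum_{l\in I_t}\delta^t_{kl}\beta_l$ satisfy $\sum_{k\in I_t}\eta_k\le2\Gamma_{h+1}$. The inductive hypothesis reads
\[
s_j(P_k)\le\eta_k\,s_j(E_t)+\sum_{v\in\Pi(r)\setminus\{v_t\}}\gamma^t_{kv}\,s_j(G_v)+\eta_k\,e_j(E_t)+\sum_{l\in I_t}\delta^t_{kl}\,e_j(P_l).
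\]
Accordingly, for all $t$ and $k\in I_t$, put $\gamma''_{kv_t}=\eta_k$ and $\gamma''_{kv}=\gamma^t_{kv}$ for $v$ below $v_t$. Put $\delta''_{kl}=\eta_k$ for $l\in E_t$ and $\delta''_{kl}=\delta^t_{kl}$ for $l\in I_t$. Each $l$ lies in at most one $E_t$ and at most one $I_t$, so all sums over $k$ are at most $3\Gamma_{h+1}$.

\smallskip
All unspecified coefficients are zero. Then $\gamma=\gamma'+\gamma''$ and $\delta=\delta'+\delta''$ do not depend on $r$, satisfy \eqref{eq:ind} in both cases, and have sums at most $\Gamma_h$.
\end{proof}

\subsection{Scheduling on a forest}

Consider a forest of height at most $D$ with at most $N$ nodes, where $N$ is so large that $\log^{(D-1)}N\ge12^4$. Each job $j$ comes with a root path and a processing time $p_{jv}$ for each node $v$ of the path, and it must be assigned to one of these nodes. Let $\ell_v$ be the current load of $v$, and let $R=(\log^{(D-1)}N)^{1/4}$.

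\block{Algorithm \AF{} (with parameter $T$): Among the nodes $v$ on the path of job $j$ that have $p_{jv}\le T$, choose one that minimizes $R^{\ell_v/T}p_{jv}$.}

\begin{lemma}\label{lem:AF}
If some assignment has all loads at most $T$, then \AF{} keeps all loads at most $6T\log N/\log^{(D)}N$.
\end{lemma}
\begin{proof}
Scale so that $T=1$, and let $o(j)$ be the node of $j$ in the given assignment. Call $y_v=R^{\ell_v}$ the \emph{price} of $v$. The \emph{cost} $c_j$ of job $j$ is the minimum found by the algorithm, so $c_j\le y_{o(j)}p_{j,o(j)}$ with the prices at the arrival of $j$. Since $R^p-1\le Rp$ for $p\in[0,1]$, the job raises the price of its node by at most $Rc_j$.

For a node $v$, let $N_v$ be the size of its subtree and $Y_v$ the sum of the prices in the subtree. Let $X_v$ be the total cost so far of the jobs whose path contains $v$ and for which $o(j)$ is a proper ancestor of $v$. Put $A_1=R^2$ and $A_h=\exp(6RA_{h-1})$. We show that, if the subtree of $v$ has height at most $h$, then at all times
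\begin{equation}\label{eq:tower}
Y_v\le A_h(N_v+X_v).
\end{equation}

For $h=1$, the jobs with $o(j)=v$ have total processing time at most $1$ on $v$, so together they multiply $y_v$ by at most $R$. Any other job assigned to $v$ adds at most $Rc_j$ and is counted in $X_v$. Hence $y_v\le R(1+RX_v)$, which gives \eqref{eq:tower}.

For $h>1$, let $Z$ be the total cost so far of the jobs with $o(j)=v$, and let $u$ range over the children of $v$. A path contains at most one child, so $\sum_uX_u\le X_v+Z$. By induction,
\[
\sum_uY_u\le A_{h-1}(N_v-1+X_v+Z).
\]
The jobs for which $o(j)$ is a proper descendant of $v$ cost at most $\sum_uY_u$ in total, because prices never fall and the offline loads are at most $1$. Thus $y_v\le1+R(X_v+Z+\sum_uY_u)$. With $\theta=3RA_{h-1}$, we conclude that at all times
\begin{equation}\label{eq:gron}
Y_v\le\theta\,(N_v+X_v+Z).
\end{equation}
Fix a time, and let $X$ be the value of $X_v$ at that time. Until then, by \eqref{eq:gron}, each job with $o(j)=v$ multiplies $N_v+X+Z$ by at most $1+\theta p_{jv}$. These $p_{jv}$ sum to at most $1$, so $N_v+X+Z\le e^\theta(N_v+X)$. Since $\theta e^\theta\le e^{2\theta}=A_h$, we obtain \eqref{eq:tower}.

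Finally, let $x_h=\log^{(D-h)}N$, so that $x_1=R^4\ge12^4$ and $x_h=\exp(x_{h-1})$. Then $A_h\le\sqrt{x_h}$ by induction, because $6RA_{h-1}\le6x_{h-1}^{3/4}\le x_{h-1}/2$. A root has $X_v=0$, so every price is at most $A_DN\le N^{3/2}$. Every load is therefore at most $\frac32\ln N/\ln R=6\log N/\log^{(D)}N$.
\end{proof}

\subsection{The algorithm for a general model}

By doubling (Appendix~\ref{app:doubling}), we may assume that the optimal makespan is at most $1$.

\paragraph{Layers.}
Partition the platform into nonempty \emph{layers} $B_1,\dots,B_{m'}$ of at most $D$ machines each, by repeatedly removing a $c$-cover of the remaining machines. Then for every job $j$,
\begin{equation}\label{eq:layers}
s_j(i)\le c\,s_j(B_t)\qquad\text{whenever }i\in B_u\text{ and }t\le u.
\end{equation}
Let $t_j$ be the index of the last layer that contains a machine with $p_{ji}\le1$. All favorites of $j$ are such machines, so $t_j\ge g$, where $g=\lceil f/D\rceil$. By \eqref{eq:layers},
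\begin{equation}\label{eq:small}
1/s_j(B_t)\le c\qquad\text{for all }t\le t_j.
\end{equation}

\paragraph{Pools.}
Let $P_1$ be the union of the first $g$ layers. For $k\ge2$ with $g2^{k-1}\le m'$, let $P_k$ be the union of the layers $B_t$ with $g2^{k-2}<t\le g2^{k-1}$. There are $L\le1+\log_2(Dm/f)$ pools, and the remaining layers are not used. Let $r_j$ be the largest $k$ with $g2^{k-1}\le t_j$.

Apply Lemma~\ref{lem:forest} to the pools. By (a), the forest has at most $DL$ nodes, so we can run \AF{} with $N=\Theta(\log\frac mf)$. For each node $v$, let $\sigma_{vt}$ be the weights that Lemma~\ref{lem:weights} gives to the layers $B_t\subseteq G_v$. For each of these layers keep a counter $\ell_{vt}$, initially zero. Let $T=2D^2cH\Gamma$.

\block{Algorithm \AD{}: When job $j$ arrives, do the following.
\begin{enumerate}
\item Choose a node $v\in\Pi(r_j)$ by \AF{} with parameter $T$, using the processing times $p_{jv}=1/s_j(G_v)$.
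\item Call a layer $B_t\subseteq G_v$ \emph{good} if $s_j(B_t)\ge\sigma_{vt}\,s_j(G_v)/(2H)$. Choose a good layer with the smallest counter $\ell_{vt}$, and add $1/s_j(B_t)$ to this counter.
\item Assign $j$ to its fastest machine in $B_t$.
\end{enumerate}}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
We first turn an optimal schedule into an assignment to nodes with loads at most $T$. In doing so we count $1/s_j(G)$ as the processing time of $j$ on a set $G$.

If the optimum runs $j$ in layer $t$, then $t\le t_j<g2^{r_j}$. Move $j$ to layer $\lceil t/2\rceil$, which lies in a pool $P_k$ with $k\le r_j$. A layer receives the jobs of at most $2D$ machines, so by \eqref{eq:layers} its load is at most $2Dc$.

Next, move each job from its layer $B_t$ to the pool $P_k$ that contains it. Lemma~\ref{lem:weights}, applied to the layers of $P_k$, gives $1/s_j(P_k)\le\sigma_t/s_j(B_t)$. So every pool has load at most $2DcH$.

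Last, by Lemma~\ref{lem:forest}(c), some $v\in\Pi(r_j)$ satisfies $1/s_j(G_v)\le D\gamma_{kv}/s_j(P_k)$. Move $j$ to $v$. By (b), every node has load at most $D\Gamma\cdot2DcH=T$.

Hence Lemma~\ref{lem:AF} applies, and Step~1 keeps all node loads at most $T'=6T\log N/\log^{(D)}N$.

Consider Step~2 at a node $v$. Since job $j$ goes to a good layer, it raises $\sum_t\sigma_{vt}\ell_{vt}$ by at most $2Hp_{jv}$. This sum therefore never exceeds $2HT'$. The layers that are not good for $j$ carry at most half of $s_j(G_v)$, so
\[
\sum_{B_t\text{ good}}\sigma_{vt}\ \ge\sum_{B_t\text{ good}}\frac{s_j(B_t)}{s_j(G_v)}\ \ge\ \frac12 .
\]
Thus the chosen counter is at most $4HT'$. As $G_v\subseteq[1,r_j]$, we have $t\le t_j$, and by \eqref{eq:small} the counter is at most $4HT'+c$ after the step.

Each layer has at most $D$ counters, one per depth. The processing time in Step~3 is at most $D/s_j(B_t)$. So the makespan is at most
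\[
D^2(4HT'+c)=O\!\left(\frac{\log N}{\log^{(D)}N}\right)=O\!\left(\frac{\log\log(m/f)}{\log^{(D+1)}(m/f)}\right).\qedhere
\]
\end{proof}

\section{Matching lower bounds}

\begin{theorem}\label{thm:lb}
In a closed model of dimension $D$, the randomized ratio $\rho(m,f)$ is $\Omega\big(\log\log\frac mf\,/\log^{(D+1)}\frac mf\big)$ if $D<\infty$, and $\Omega(\log\frac mf)$ if $D=\infty$.
\end{theorem}

There is nothing to prove if $D=1$ or if $m/f$ is bounded. In the platforms below every machine comes in at least $f$ copies, so every job has at least $f$ favorites.

\subsection{A game on a tree}

Let $2\le D<\infty$, and take a complete $b$-ary tree with the leaves on level $1$ and the root on level $D$. A \emph{task} consists of a leaf and a processing time $p_v\in[b^{-D},1]$ for each node $v$ on the path from the root to that leaf. A deterministic \emph{player} splits each arriving task among these nodes. A fraction $z$ placed on $v$ adds $zp_v$ to the load of $v$.

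\begin{lemma}\label{lem:game}
For every large $\Lambda$ there is an integer $b\ge\Lambda$ with $\log b=O(\Lambda\log^{(D-1)}\Lambda)$ such that the following holds. For every player there is a finite sequence of tasks on which the player loads some node above $\Lambda$, while an offline assignment without splitting has all loads at most $2$.
\end{lemma}
\begin{proof}
We may assume that the player never loads a node other than the root above $\Lambda$. Indeed, once it does so it has lost, and we finish the sequence as if that task and all later ones had gone to the root.

Let $R_0=1$ and $R_h=\log^{(D-1-h)}\Lambda$ for $1\le h\le D-1$. Thus $R_{D-1}=\Lambda$, and $\ln R_h=R_{h-1}$ for $h\ge2$. Put
\[
\beta=\ln R_1=\log^{(D-1)}\Lambda\ge3,\qquad\epsilon=\tfrac18e^{-4\Lambda\beta},\qquad b=\lceil6\Lambda/\epsilon\rceil .
\]
Then $\ln(8R_h)/R_{h-1}\le2\beta$ for $1\le h\le D-1$.

We define an \emph{attack} on a node $v$ of level $h\le D-1$. It releases tasks whose paths contain $v$, and it sets their processing times from the leaf up to the parent $v'$ of $v$. The times further up are set by the enclosing attacks. The \emph{export} of an assignment is the sum, over the tasks of the attack, of $p_{v'}$ times the fraction that is not placed in the subtree of $v$. An attack guarantees that:
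\begin{enumerate}
\item[(i)] the player's export $W$ lies in $[\epsilon,1]$;
\item[(ii)] some offline assignment without splitting has loads at most $2$ in the subtree of $v$ and export at most $W/R_h$.
\end{enumerate}
To start the recursion, give each leaf $b$ fictitious children of level $0$, which cannot take any load. An attack on such a child releases one task with time $1$ on the leaf. Both exports are then $1$.

For $h\ge1$, let
\[
Q=8R_h,\qquad n=\lfloor2\Lambda/R_{h-1}\rfloor+1,\qquad\lambda_k=\frac{Q^{k-n}}{4R_{h-1}}.
\]
The attack on $v$ runs in phases $k=1,2,\dots$, and every task of phase $k$ has $p_{v'}=\lambda_kp_v$. In phase $k$, attack previously unused children of $v$ until the player's exports from them add up to some $W_k\ge R_{h-1}$. By (i), $W_k\le2R_{h-1}$. By (ii), the offline exports from these children add up to at most $2$. If the phase has added at least $W_k/2$ to the load of $v$, begin the next phase. Otherwise end the attack.

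Since $nR_{h-1}/2>\Lambda$, the attack ends with some phase $k\le n$. More than half of $W_k$ was placed above $v$, so
\[
W\ge\frac{\lambda_kR_{h-1}}2\ge\frac{Q^{1-n}}8\ge\epsilon,
\qquad\text{while}\qquad
W\le2R_{h-1}\sum_{k'\le k}\lambda_{k'}\le4R_{h-1}\lambda_k\le1 .
\]
This is (i). Offline, put on $v$ the tasks exported by the children in phase $k$, and export those of the earlier phases. The load of $v$ is at most $2$, and the export is at most
\[
2\sum_{k'<k}\lambda_{k'}\le\frac{4\lambda_k}Q=\frac{\lambda_k}{2R_h}\le\frac W{R_h}.
\]
This is (ii). The attack uses at most $2nR_{h-1}/\epsilon\le6\Lambda/\epsilon\le b$ children. Also $1/b\le2\epsilon/\Lambda\le\lambda_k\le1$ for $1\le k\le n$, so all processing times lie in $[b^{-D},1]$.

Finally, attack children of the root until the player's exports add up to more than $\Lambda$. The total is then at most $\Lambda+1$, so at most $(\Lambda+1)/\epsilon\le b$ children are needed. This total is the player's load on the root. The offline load on the root is at most $(\Lambda+1)/R_{D-1}\le2$.
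\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb} for finite dimension}\label{sec:embed}

Take $\Lambda$ and $b$ as in Lemma~\ref{lem:game}. Number the nodes $1,\dots,V$ in depth-first preorder, where $V\le b^D$. If $v$ lies on the path to a leaf $x$, then $v\le x$, and every node $u>v$ on the level of $v$ satisfies $u>x$. Let
\[
\mu=b^{2D+1},\qquad Z=\mu^{V+1},\qquad\tau=D\mu^Vb^D.
\]
By Lemma~\ref{lem:sep}, there is a $\tau$-separated system $j_1,\dots,j_D$, $i_1,\dots,i_D$.

\smallskip\noindent\textbf{Machines.}
A node $u$ on level $h$ becomes a set $M_u$ of $fZ^u$ copies of $i_h$, with the clock rate multiplied by $(\mu/Z)^u$.

\smallskip\noindent\textbf{Jobs.}
Consider a task with leaf $x$ whose path has node $v_h$ on level $h$. Divide the size of $j_h$ by $\alpha_h=Z^x\mu^{-v_h}/p_{v_h}$, and take a combination of the resulting $D$ jobs. The task becomes a \emph{batch} of $fZ^x$ copies of this job.

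Any two of the $\alpha_h$ differ by a factor of at most $\mu^Vb^D=\tau/D$. So the speed of the job on $i_h$ lies in $[\alpha_h,2\alpha_h]$. For a node $u$, let $v$ be the node of the path on the same level. The processing time of the job on a machine of $M_u$ then lies in $[\theta/2,\theta]$, where
\[
\theta=p_v\,Z^{u-x}\mu^{v-u}.
\]
In particular, putting $Z^{x-v}$ jobs on each machine of $M_v$ schedules the whole batch with load at most $p_v$. Hence the offline assignment of Lemma~\ref{lem:game} gives a schedule of makespan at most $2$.

Now suppose that a schedule puts a fraction $z>0$ of the batch on $M_u$.

\smallskip\noindent\textbf{Case 1 ($u=v$).} The average load of $M_v$ grows by at least $zp_v/2$.

\smallskip\noindent\textbf{Case 2 ($u<v$).} The average load of $M_u$ grows by at least $zp_v\mu^{v-u}/2\ge zb^{D+1}/2$.

\smallskip\noindent\textbf{Case 3 ($u>v$).} Here $u>x$, so a single job takes time at least $b^{-D}Z\mu^{-V}/2=b^{D+1}/2$.

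\smallskip
Since $V\le b^D$, a schedule that puts a total fraction $z$ of a batch outside its path has makespan at least $zb/2$.

Given a randomized algorithm, define a deterministic player as follows. It splits each task among the nodes of its path in proportion to the expected fractions of the batch that the algorithm puts on them, and arbitrarily if these are all zero. The expectations depend only on the tasks so far. Lemma~\ref{lem:game} provides a fixed sequence of tasks against this player.

If, for some batch of this sequence, the expected fraction outside the path exceeds $1/2$, the expected makespan is at least $b/4\ge\Lambda/4$. Otherwise each fraction of the player is at most twice the expected fraction of the algorithm. By Case~1, some $M_v$ then has expected average load at least $\Lambda/4$. Either way, the ratio is at least $\Lambda/8$.

The platform has at most $2fZ^V$ machines, and $\log\log(2Z^V)=O(\log b)=O(\Lambda\log^{(D-1)}\Lambda)$. Choose $\Lambda=\kappa\log\log\frac mf\,/\log^{(D+1)}\frac mf$ for a small constant $\kappa\in(0,1)$. Then $\log^{(D-1)}\Lambda\le\log^{(D+1)}\frac mf$, and hence $2fZ^V\le m$. \qed

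\subsection{Proof of Theorem~\ref{thm:lb} for infinite dimension}\label{sec:inf}

We follow \citet{ANR}. Let $h=\lfloor\log_2\frac mf\rfloor$ and $n=2^h$. Take an $(nm)$-separated system of size $n$, and let the platform consist of $f$ copies of each of its machines.

Let $S_0=\{1,\dots,n\}$. In round $k=0,\dots,h-1$, release $f|S_k|/2$ copies of a combination of $\{j_a:a\in S_k\}$, and then let $S_{k+1}$ be a uniformly random half of $S_k$. A job of round $k$ takes time between $1/2$ and $1$ on the machines indexed by $S_k$, and time at least $m$ on the others. The optimum is at most $1$, since round $k$ fits on the machines indexed by $S_k\setminus S_{k+1}$.

There are fewer than $m$ jobs, so an algorithm loses nothing by staying within $S_k$ in every round $k$. The round then adds at least $1/4$ to the average load of those machines. Given the past, the single element of $S_h$ is uniform in $S_k$. Its copies therefore end with expected average load at least $h/4$. This holds for every deterministic algorithm, and by averaging for every randomized one. \qed

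\medskip
This completes the proof of Theorem~\ref{thm:main}.

\section{An extension: prescribed clock rates}\label{sec:ext}

Suppose now that all clock rates must equal $1$. This covers every restriction on the rates of individual machines, since the permitted rates can be made part of the machine types. Lemma~\ref{lem:sep} is no longer available, but the gap in Theorem~\ref{thm:main} remains.

\begin{theorem}\label{thm:gap}
Consider a closed model in which all clock rates are $1$. If it has $\tau$-separated systems of every size for every $\tau$, then $\rho(m,f)=\Theta(\log\frac mf)$. Otherwise $\rho(m,f)=O(\log\log\frac mf)$, with a constant that depends on the model.
\end{theorem}
\begin{proof}
The construction of Section~\ref{sec:inf} changes no clock rate, which gives the first statement. For the second, fix $\tau>1$ and $k\ge1$ such that no $\tau$-separated system has size $k+1$. Call $i'$ a \emph{substitute} of $i$ for job $j$ if $s_j(i')\ge s_j(i)/\tau$.

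Every set $S$ of $t$ machines contains a machine that has at least $t/(2k)$ substitutes in $S$ for every job. Otherwise choose for each $i\in S$ a job for which it has fewer. This job has positive speed on $i$. Join $i$ by an edge to its other substitutes for this job. The resulting graph has average degree less than $t/k-2$, so by Tur\'an's theorem it has an independent set of size $k+1$. After rescaling the jobs, this is a $\tau$-separated system, a contradiction.

By removing such machines one at a time, we number the platform so that each machine $t$ has at least $t/(2k)$ substitutes among $1,\dots,t$, for every job. Put
\[
w_t=\frac1{\max\{t,f\}},\qquad W=\sum_tw_t,\qquad a=\frac32,\qquad C=\tau+\log_a(10kW).
\]
Then $1\le W\le1+\ln\frac mf$. By doubling, assume that the optimum is at most $1$, and let $o(j)$ be the machine of $j$ in an optimal schedule. Among the machines with load $\ell_i\le C$ and $p_{ji}\le\tau$, assign $j$ to one that minimizes the increase $\Delta_i=w_ia^{\ell_i}(a^{p_{ji}}-1)$ of the potential $\Phi=\sum_iw_ia^{\ell_i}$. We show by induction that such a machine exists and that its increase is at most $\Delta_{o(j)}$. The makespan is then at most $C+\tau$, as required.

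Since $a^p-1\le p/2$ for $p\in[0,1]$, the inductive hypothesis gives $\Phi\le W+\Phi/2$, that is, $\Phi\le2W$. Write $o=o(j)$ and $p=p_{jo}$. If $\ell_o\le C$, then $o$ itself is available. Otherwise let $t$ be the largest index among $o$ and the favorites of $j$. Then $t\ge f$ and $p_{jt}\le p$, and $w_i\ge1/t$ for all $i\le t$. By averaging, some substitute $i\le t$ of $t$ has $w_ia^{\ell_i}\le4kW/t$. It follows that $\ell_i\le C$ and $p_{ji}\le\tau p\le\tau$. Moreover, by convexity and $10\ln a>4$,
\[
\Delta_i\le\frac{4kW}t\,(a^{\tau p}-1)\le\frac{4kW}t\,a^\tau p\le\frac{a^C}t\,p\ln a\le\Delta_o.\qedhere
\]
\end{proof}

\section{Conclusion and open questions}

For closed models with arbitrary clock rates, the number of machines needed to offer every job an approximate favorite determines the order of the competitive ratio. The number $f$ of favorites only replaces $m$ by $m/f$.

Closedness cannot be dropped from the lower bounds. The model in which each of infinitely many job types runs only on its own machine type has infinite dimension. Yet it splits into independent instances of related machines, so its ratio is constant. We leave open a classification of models that are not closed, and a description of the ratios below $\log\log m$ when the clock rates are prescribed. We have not tried to optimize the dependence of the constants on the model.

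\appendix
\section{Deferred proofs}

\subsection{The models of Table~\ref{tab}}\label{app:ex}

\emph{Uniform types.} Here $\mathcal X=[0,\infty)^d$, $\mathcal Y=\{1,\dots,d\}$ and $\varphi(x,y)=x_y$. The model is closed under maxima. The fastest machines of the $d$ types, one per type, form a $1$-cover. The unit vectors give separated systems of size $d$. Related machines are the case $d=1$, and unrelated machines are the case of infinitely many types.

\smallskip\noindent\emph{Additive resources.} The model is closed under sums, and the unit vectors give separated systems of size $d$. A $(d+1)$-separated system of size $d+1$ would have a strictly diagonally dominant, hence nonsingular, matrix of speeds. This is impossible, because the rank of that matrix is at most $d$.

\smallskip\noindent\emph{Bad sites.} The machine types are the sites, and $\varphi(x,y)\in[0,1]$ equals $1$ for all but at most $k$ sites $y$. The maximum of two jobs is a job of the smaller size, and its bad sites are among those of the smaller job. So the model is closed. Take a fastest machine from each site, and keep the $k+1$ fastest of these, or all of them if there are fewer. This is a $1$-cover: if a site is left out, then for each job one kept machine is at a site that is not bad, and it is at least as fast as every machine of the omitted site. Any $k+1$ sites give separated systems of size $k+1$.

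\subsection{Proof of Corollary~\ref{cor:const}}

By Theorem~\ref{thm:main}, the ratio is bounded exactly when $D=1$. If $\varphi(x,y)$ is within a factor $C$ of $g(x)g'(y)$, then a machine that maximizes $\nu_ig'(y_i)$ is a $C^2$-cover, so $D=1$.

Conversely, for $D=1$, Lemma~\ref{lem:cycle} gives $\varphi(x,y)\varphi(x',y')\le K\varphi(x,y')\varphi(x',y)$ for all $x,x',y,y'$. Exchanging $y$ and $y'$ gives the reverse inequality. Fix $x',y'$ with $\varphi(x',y')>0$. Then $\varphi(x,y)$ is within a factor $K$ of $\varphi(x,y')\varphi(x',y)/\varphi(x',y')$. \qed

\subsection{Doubling}\label{app:doubling}

We recall the argument of \citet{AAFPW}. Suppose that a procedure, given a guess $\lambda$, keeps the makespan at most $\rho\lambda$ whenever the optimum is at most $\lambda$. Start with $\lambda$ equal to the least processing time of the first job. Whenever the procedure has no legal move or would exceed $\rho\lambda$, double $\lambda$ and offer the current job to a fresh copy that ignores all earlier jobs. A guess is abandoned only if it is below the optimum, so the last guess is less than twice the optimum. Summing over the guesses, the makespan is less than $4\rho$ times the optimum.

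\end{document}
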